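\documentclass{article}

\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Elementary Proof that DIMSUM Preserves Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bosagh Zadeh and Carlsson on the DIMSUM sampling scheme: for an $m\times n$ matrix $A$, oversampling by $\gamma=\Omega(n/\epsilon^2)$ estimates $A^TA$ to relative spectral error $\epsilon$ with probability at least $1/2$. The original argument rests on Lata{\l}a's inequality for random matrices. Ours cites no result on random matrices and no concentration inequality. It adds the rows of the error matrix one at a time and checks, by one variance computation, that a capped potential does not grow in expectation. The proof allows entries of both signs, loses no logarithm, and gives the explicit value $\gamma=28n/\epsilon^2$.
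\end{abstract}

\section{Introduction}

Random sampling is a standard way to make matrix computations affordable. When an $m\times n$ matrix $A$ has so many rows that they must be spread over a cluster, the resource to save is communication. If $n$ is moderate, it is enough to assemble the $n\times n$ matrix $A^TA$ on one machine, since its eigendecomposition gives the singular values and right singular vectors of $A$.

Bosagh Zadeh and Carlsson \cite{dimsum} introduced DIMSUM for this task. It samples the products $a_{ki}a_{kj}$ at a rate set by a parameter $\gamma$. Their main theorem says that $\gamma$ of order $n/\epsilon^2$ gives relative error $\epsilon$ in the spectral norm, however large $m$ is. They compute moments of the entries of the error and then apply a theorem of Lata{\l}a \cite{latala}. The hard step, going from entries to the spectral norm without losing a logarithm, takes place inside that theorem, whose proof is a paper of its own.

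We carry out this step in half a page (Theorem \ref{normtheorem}), and the main theorem follows in a few lines (Theorem \ref{svdtheorem}). We use the barrier potential of Batson, Spielman and Srivastava \cite{bss}, with one change: we cap it at a constant, and give it that same value once the barrier has been crossed. Crossing then has a bounded cost and need not be prevented. The barrier can move at a fixed speed, and the whole analysis reduces to the pointwise inequality (\ref{pointwise}).

\section{Formal Preliminaries}

The matrix $A$ has entries $a_{ki}$, rows $r_1,\ldots,r_m$ and columns $c_1,\ldots,c_n$. As in \cite{dimsum}, it is scaled so that $|a_{ki}|\le1$, and the lengths $d_i=\|c_i\|$ are known to every machine. Zero columns play no role and are discarded. Let $D$ be the diagonal matrix with entries $d_i$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $M\succ0$ when $M$ is symmetric positive definite. We use the Sherman--Morrison identity, which is checked by multiplying out: if $R\succ0$ and $x^TRx<1$, then
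\begin{equation}\label{sm}
(R^{-1}-xx^T)^{-1}=R+\frac{Rxx^TR}{1-x^TRx}\succ0 .
\end{equation}

\subsection{Complexity Measures}

The communication cost of a MapReduce job is its shuffle size, the number of values the mappers emit. If $A$ has at most $L$ nonzeros per row, each of magnitude at least $H$, the expected shuffle size of DIMSUM is $O(nL\gamma/H^2)$ \cite[Section 5]{dimsum}. We do not use this bound, but it is the reason for wanting $\gamma$ small and independent of $m$.

\subsection{Related Work}

The only earlier proof of Theorem \ref{svdtheorem} that we know is the one in \cite{dimsum}. It needs the fact that an $n\times n$ matrix with independent centered entries and bounded fourth moments has norm $O(\sqrt n)$. In \cite{latala} this comes from a more general inequality, proved by reducing to Gaussian matrices with unequal variances and decomposing unit vectors over many scales. Theorem \ref{normtheorem} is a tail form of the same fact, so our contribution there is the proof.

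General-purpose tools give less. The matrix Bernstein inequality \cite{tropp} costs a factor $\log n$ in $\gamma$. A net of the sphere, the scalar Bernstein inequality and a union bound, used as in \cite{vershynin}, give error $O(\sqrt{n/\gamma}+n/\gamma)$. This is enough for bounded $\epsilon$, but misses the rate $\sqrt{n/\gamma}$ that \cite{dimsum} obtains for all $\gamma\ge1$.

Batson, Spielman and Srivastava \cite{bss} introduced the potential $\tr(uI-S)^{-1}$ to keep the spectrum of a growing sum $S$ of rank one matrices below a moving barrier $u$. We take from them the potential, the use of (\ref{sm}), and the idea of paying for an update by moving the barrier. They are free to choose each update, whereas ours are given to us at random. Lee and Sun \cite{leesun} control a related potential in expectation, for updates drawn from a distribution of their own design.

The closest work is that of Srivastava and Vershynin \cite{sv}, who applied barriers to matrices with independent rows. They move the barrier by a random amount, chosen so that it is never crossed, and most of their effort goes into estimating that amount. For independent entries they need more than four moments. Chafa\"i and Tikhomirov \cite{ct} reach four moments and the sharp asymptotic constant for identically distributed entries, using a second family of shifts. Webb and Lynch-Davies \cite{webb} use both kinds of shift for sub-Gaussian rows. We need only the order of magnitude, and the cap lets us drop both kinds. We have not seen this argument elsewhere.

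\section{Algorithm}

Algorithms \ref{alg:mapper} and \ref{alg:reducer} restate the scheme of \cite{dimsum}, with
$$p_{ij}=\min\left(1,\frac{\gamma}{d_id_j}\right).$$

\begin{algorithm}[H]
\caption{DIMSUMMapper$(r_k)$}\label{alg:mapper}
\begin{algorithmic}
\FOR{all $(i,j)$ with $a_{ki}a_{kj}\neq0$}
  \STATE emit $((i,j)\rightarrow a_{ki}a_{kj})$ with probability $p_{ij}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{DIMSUMReducer$((i,j),\langle v_1,\ldots,v_t\rangle)$}\label{alg:reducer}
\begin{algorithmic}
\STATE output $b_{ij}=(v_1+\cdots+v_t)/\min(\gamma,d_id_j)$
\end{algorithmic}
\end{algorithm}

The estimate of $A^TA$ is $DBD$, where $B=(b_{ij})$. Let $\xi_{ijk}\in\{0,1\}$ be the coin for the pair $(i,j)$ in row $k$, so that $\E\xi_{ijk}=p_{ij}$. As in the analysis in \cite{dimsum}, all coins are independent. The variant in which $(i,j)$ and $(j,i)$ share a coin is treated after Theorem \ref{svdtheorem}.

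The error matrix $W=B-D^{-1}A^TAD^{-1}$ has the independent centered entries
\begin{equation}\label{entries}
w_{ij}=\sum_{k=1}^m z_{ijk},\qquad z_{ijk}=\frac{a_{ki}a_{kj}}{\gamma}\,(\xi_{ijk}-p_{ij}).
\end{equation}
This also holds when $p_{ij}=1$, since then $w_{ij}$ and all the $z_{ijk}$ vanish.

\section{Correctness}

We begin with the bound that takes the place of Lata{\l}a's theorem.

\begin{theorem}\label{normtheorem}
Let $X$ be an $n\times n$ matrix whose entries are independent and centered, with fourth moments at most $1$. Then for every $u>0$,
$$\Pr\left[\|X\|^2\ge 6n+u\right]\le\frac{4n}{u}.$$
\end{theorem}

\begin{proof}
For a symmetric matrix $M$ define
$$\Phi(M)=\begin{cases}\min\left(\frac14,\ \tr M^{-1}\right)&\text{if }M\succ0,\\[2pt] \frac14&\text{otherwise.}\end{cases}$$
We claim that for every fixed symmetric $M$ and every row $x^T$ of $X$,
\begin{equation}\label{step}
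\E\Phi(M+6I-xx^T)\le\Phi(M).
\end{equation}
The theorem follows from this. Start at $M=uI$ and apply (\ref{step}) to each row in turn, conditioning on the earlier rows, to get
$$\E\Phi\big((u+6n)I-X^TX\big)\le\Phi(uI)\le n/u .$$
The variable on the left is nonnegative, and it equals $\frac14$ when $\|X\|^2\ge6n+u$.

The claim is trivial if $\Phi(M)=\frac14$, so let $M\succ0$ and $\tr M^{-1}<\frac14$. Put $R=(M+6I)^{-1}$ and $q=x^TRx$. The matrix $\E xx^T$ is diagonal with entries at most $1$, so
$$\E q\le\tr R<\tfrac14,\qquad \E\|Rx\|^2\le\tr R^2 .$$
The monomials $x_ix_j$ with $i\le j$ are uncorrelated and have variance at most $1$, so
$$\Var q\le\sum_iR_{ii}^2+4\sum_{i<j}R_{ij}^2\le2\tr R^2 .$$
For every outcome of $x$,
\begin{equation}\label{pointwise}
\Phi(M+6I-xx^T)\le\tr R+4\|Rx\|^2+(q-\E q)^2 .
\end{equation}
Indeed, if $q\le\frac34$, taking the trace in (\ref{sm}) shows that the first two terms suffice. If $q>\frac34$, the last term alone exceeds $\frac14$. Taking expectations,
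$$\E\Phi(M+6I-xx^T)\le\tr R+6\tr R^2\le\tr M^{-1}=\Phi(M),$$
because each eigenvalue $\mu>0$ of $M$ satisfies
$\frac1{\mu+6}+\frac6{(\mu+6)^2}\le\frac1{\mu+6}+\frac6{\mu(\mu+6)}=\frac1\mu$.
\end{proof}

We can now prove the main theorem of \cite{dimsum}.

\begin{theorem}\label{svdtheorem}
Let $A$ be an $m\times n$ matrix with entries in $[-1,1]$, let $\epsilon>0$, and let $\gamma\ge\max(1,\,28n/\epsilon^2)$. With probability at least $1/2$, the output $B$ of Algorithms \ref{alg:mapper} and \ref{alg:reducer} satisfies
$$\frac{\|DBD-A^TA\|}{\|A^TA\|}\le\epsilon .$$
\end{theorem}

\begin{proof}
Since $\|D\|^2$ is a diagonal entry of $A^TA$, we have, as in \cite{dimsum},
\begin{equation}\label{relative}
\|DBD-A^TA\|=\|DWD\|\le\|D\|^2\|W\|\le\|A^TA\|\,\|W\| .
\end{equation}
So it is enough to bound $\|W\|$. By (\ref{entries}), $|a_{ki}a_{kj}|\le1$ and Cauchy--Schwarz,
\begin{equation}\label{summands}
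|z_{ijk}|\le\frac1\gamma,\qquad
\sum_k\E z_{ijk}^2\le\frac{p_{ij}}{\gamma^2}\sum_k|a_{ki}a_{kj}|\le\frac{p_{ij}d_id_j}{\gamma^2}\le\frac1\gamma .
\end{equation}
The $z_{ijk}$ are independent and centered, and $\gamma\ge1$, so
$$\E w_{ij}^4\le\sum_k\E z_{ijk}^4+3\Big(\sum_k\E z_{ijk}^2\Big)^2\le\frac1{\gamma^3}+\frac3{\gamma^2}\le\frac4{\gamma^2}.$$
Theorem \ref{normtheorem} therefore applies to $X=\sqrt{\gamma/2}\,W$. With $u=8n$ it gives $\|W\|^2<28n/\gamma\le\epsilon^2$ with probability at least $1/2$.
\end{proof}

The proof of the main theorem is now complete. The rest of the paper consists of remarks on its scope and two complements.

\paragraph{The condition $\gamma\ge1$.} This follows from $\gamma\ge28n/\epsilon^2$ unless $\epsilon>\sqrt{28n}$. It is also used in the proof in \cite{dimsum}, and it cannot simply be deleted. Let $A$ have orthogonal columns with entries $\pm1$, and take $\gamma=n^{-2}$. Each off-diagonal key independently receives exactly one value with probability at least $\gamma(1-\gamma)$. So with probability at least $1-1/e-o(1)$ some key does. The relative error is then at least $n^2$, while $\sqrt{n/\gamma}=n^{3/2}$.

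\paragraph{Expected error.} The proof in \cite{dimsum} also bounds $\E\|W\|$, and so does ours. By Theorem \ref{normtheorem},
$$\E\|X\|\le\sqrt{6n}+\int_0^\infty\min(1,4n/t^2)\,dt=(\sqrt6+4)\sqrt n,$$
so $\E\|W\|\le10\sqrt{n/\gamma}$ for all $\gamma\ge1$.

\paragraph{Shared coins.} If $\xi_{ijk}=\xi_{jik}$, split $W$ into its upper triangle and its strict lower triangle. Each part has independent entries. Taking $u=16n$, each has squared norm below $44n/\gamma$ with probability at least $3/4$. Hence Theorem \ref{svdtheorem} holds with $176$ in place of $28$.

\medskip

For bounded $\epsilon$, the estimates (\ref{summands}) also give an exponentially small failure probability. We use the averaging over balls of Zhivotovskiy \cite[Section 2.1]{zhivotovskiy}, which builds on work of Catoni and Giulini \cite{catoni}.

\begin{theorem}\label{tailtheorem}
Let $A$ have entries in $[-1,1]$, and let $\gamma>0$ and $0<\epsilon\le8$. Then
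$$\Pr\left[\|DBD-A^TA\|>\epsilon\|A^TA\|\right]\le4^ne^{-\gamma\epsilon^2/64}.$$
\end{theorem}

\begin{proof}
Let $\lambda=\gamma\epsilon/8\le\gamma$. Draw $x,y$ uniformly from the unit ball of $\mathbb{R}^n$, independently of each other and of $W$. Given $W$, choose unit vectors $f,g$ with $f^TWg=\|W\|$. With probability $4^{-n}$ we have both $\|x-f/2\|\le\frac12$ and $\|y-g/2\|\le\frac12$, and conditionally on this $x^TWy$ has mean $\|W\|/4$. Jensen's inequality gives the first step in
$$4^{-n}\E e^{\lambda\|W\|/4}\le\E e^{\lambda x^TWy}\le\E_{x,y}\prod_{i,j,k}\left(1+\lambda^2x_i^2y_j^2\E z_{ijk}^2\right)\le e^{\lambda^2/\gamma}.$$
The other two steps use (\ref{summands}) and $e^t\le1+t+t^2$ for $|t|\le1$. Markov's inequality and (\ref{relative}) finish the proof.
\end{proof}

\section{Reducing Computation}

Theorem \ref{svdtheorem} needs less randomness than Algorithm \ref{alg:mapper} spends. Every moment computed in its proof involves at most four coins from one row of $W$. It is therefore enough that the families $(\xi_{ijk})_{j,k}$ are independent for different $i$, and that each family is $4$-wise independent.

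A different saving is proposed in \cite[Section 6]{dimsum}. Put $s_i=\min(1,\sqrt\gamma/d_i)$. On row $k$, the lean mapper keeps each index $i$ with probability $s_i$. For each kept $i$ and each $j$, it then emits $a_{ki}a_{kj}/(s_is_jd_id_j)$ with probability $s_j$, and the reducer sums the values. The entries of $B$ are now dependent, and \cite{dimsum} gives no spectral guarantee. For nonnegative matrices one follows from the usual variance computation for sampled matrix products \cite{dkm}.

\begin{theorem}\label{leantheorem}
Let $A$ have entries in $[0,1]$ and let $\gamma>0$. For DIMSUM and for its lean variant,
$$\E\|DBD-A^TA\|_F^2\le\frac n\gamma\,\|A^TA\|^2 .$$
In particular, $\gamma\ge2n/\epsilon^2$ gives the conclusion of Theorem \ref{svdtheorem}.
\end{theorem}

\begin{proof}
In both schemes, $(DBD)_{ij}$ is formed by keeping each $a_{ki}a_{kj}$ with some probability $\pi_{ij}\ge\min(1,\gamma/\|D\|^2)$, independently over $k$, and dividing the sum by $\pi_{ij}$. Its mean is $(A^TA)_{ij}$, and its variance is
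$$\Big(\frac1{\pi_{ij}}-1\Big)\sum_ka_{ki}^2a_{kj}^2\le\frac{\|D\|^2}{\gamma}\,(A^TA)_{ij}.$$
Sum over $i$ and $j$, using $\|D\|^2\le\|A^TA\|$ and $\mathbf 1^TA^TA\mathbf 1\le n\|A^TA\|$. The last assertion follows from Markov's inequality and $\|\cdot\|\le\|\cdot\|_F$.
\end{proof}

This shortcut cannot replace Theorem \ref{normtheorem} for signed matrices. For orthogonal columns with entries $\pm1$ and $m\ge2\gamma$, the expectation in Theorem \ref{leantheorem} is at least $n^2\|A^TA\|^2/(2\gamma)$.

\section{Conclusions and Future Directions}

We proved the spectral guarantee for DIMSUM from the Sherman--Morrison identity and moments of order at most four. The argument works because the average cost of a rank one update and the risk of crossing the barrier are both bounded by multiples of $\tr R^2$, and moving the barrier earns a multiple of the same quantity.

Theorem \ref{normtheorem} uses one moment bound for all entries, which is all that DIMSUM requires. We do not know whether a capped potential also yields Lata{\l}a's full inequality, which takes the individual variances into account.

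\end{document}
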